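\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Lag}{\mathrm{Lag}}
\newcommand{\Class}{\mathcal{C}}
\newcommand{\sca}[2]{\langle #1 | #2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A smoothed Newton algorithm for Generated Jacobian Equations]{A smoothed Newton algorithm for Generated Jacobian Equations without genericity assumptions}
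\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gallou\"et, M\'erigot and Thibert proved that a damped Newton algorithm for semi-discrete generated Jacobian equations converges linearly, at an unspecified rate, under genericity, continuity and connectedness assumptions. We give a Newton algorithm that needs none of these assumptions. For any bounded source density and $N$ target points, it reaches accuracy $\eps$ in $O(N^4\log^2(N/\eps))$ Newton steps, the other data entering only through logarithms. For almost every choice of target masses the convergence is superlinear, and it is quadratic if the generating function is $\Class^2$ and the density has bounded variation. For a connected source of bounded variation, it is superlinear for every target. We also show that the damped Newton algorithm may need of the order of $\eps^{-1/2}$ steps, and we apply the results to the near-field parallel reflector problem.
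\end{abstract}

\maketitle

\section{Introduction}
We study Newton methods for the \emph{Generated Jacobian equations} of Trudinger~\cite{Tru}, a class of Monge--Amp\`ere type equations that models near-field optics and markets with non-quasilinear utilities. In the semi-discrete setting, the data are a probability measure $\mu=\rho\,dx$ on a compact set $X\subset\R^d$, a probability measure $\nu=\sum_i\nu_i\delta_{y_i}$ with $N$ atoms, and a generating function $G$. A vector $\psi$ divides $X$ into Laguerre cells, the $i$-th cell being the set where $G(x,y_i,\psi_i)$ is the largest of the $N$ values $G(x,y_j,\psi_j)$. Writing $H_i(\psi)$ for the mass of this cell, one has to solve
\[ H(\psi)=\nu. \]

\subsection*{Semi-discrete optimal transport.}
When $G(x,y,v)=-c(x,y)-v$, the map $H$ is the gradient of a concave function. Kitagawa, M\'erigot and Thibert~\cite{KMT} showed that a damped Newton algorithm then converges linearly, and locally with order greater than one. They assume Loeper's condition and a H\"older density satisfying a Poincar\'e--Wirtinger inequality. Bansil~\cite{Ban} treats disconnected supports under a separation condition on the masses, which holds for almost every $\nu$. The differentiability of $H$ is also studied in~\cite{GKL}.

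\subsection*{Generated Jacobian equation.}
For a general $G$ there is no concave function to maximize. Abedin and Guti\'errez~\cite{AG} analyzed a coordinate-wise method, and a locally convergent iteration for smooth targets appears in~\cite{ZZ}. The closest work to ours is that of Gallou\"et, M\'erigot and Thibert~\cite{GMT}. Their main theorem gives linear convergence of the damped Newton algorithm, started from cells of positive mass, under the following assumptions:
\begin{itemize}
\item $G$ is $\Class^2$ and $\rho$ is continuous on $X$;
\item $\inter(X)\cap\{\rho>0\}$ is connected;
\item (genericity) for every $\psi$, the set where three of the functions $G(\cdot,y_i,\psi_i)$ agree, and the subset of $\partial X$ where two of them agree, are $\mathcal H^{d-1}$-negligible.
\end{itemize}
The rate comes from a compactness argument and is not estimated. Genericity is what makes $H$ of class $\Class^1$. To secure it in the reflector problem, \cite{GMT} excludes aligned target points and circular arcs in $\partial X$, hence pixel grids and round apertures.

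In this article we apply Newton's method to smoothed versions of $H$. Our main result, Theorem~\ref{th:main}, assumes only that the generating function is $\Class^1$ and that $\rho$ is bounded. It says the following.
\begin{itemize}
\item From any initial point, accuracy $\eps$ is reached in $O(N^4\log^2(N/\eps))$ Newton steps. The other data enter only inside the logarithm.
\item For almost every $\nu$, the convergence is globally linear and eventually superlinear. For almost every $\nu$ it is quadratic if $G$ is $\Class^2$ and $\rho$ has bounded variation. The support of $\rho$ is arbitrary.
\item If the source is connected, the convergence is linear for \emph{every} $\nu$, at an explicit rate. It is also superlinear if $\rho$ has one-sided limits along lines, although $H$ may fail to be differentiable at the solution.
\end{itemize}
The last case contains the setting of~\cite{GMT}. The change of algorithm is necessary for the first bound: we give instances with $N=3$, satisfying all the assumptions of~\cite{GMT}, on which the damped Newton algorithm takes at least $c\,\eps^{-1/2}$ steps.

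\subsection*{Related methods.}
For small $\tau$, the map $\psi\mapsto\psi+\tau(H(\psi)-\nu)$ preserves order and sums, so it is nonexpansive in $\ell_1$~\cite{CT}. Approximate fixed points of such maps can be found with $O(N^2\log(1/\eps))$ evaluations if running time is ignored~\cite{HLSW}, and very recently in polynomial time~\cite{L1,FK}. The existence of \emph{some} algorithm polynomial in $N$ and $\log(1/\eps)$ can thus be deduced from these works, and we do not claim to improve their running time. What is new here is the bound for a Newton method, the superlinear and quadratic convergence without genericity, and the lower bound.

We borrow several classical ideas. Semismoothness and its use in Newton methods are due to Mifflin~\cite{Mif} and to Qi and Sun~\cite{QS}, and tying a smoothing parameter to the residual is usual in smoothing Newton methods~\cite{CQS}. Lemma~\ref{lem:tree} is a form of the entrywise perturbation bounds of~\cite{OC,AXY}. The rule by which we adapt the smoothing is modeled on Horstein's probabilistic bisection~\cite{Hor}.

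Section~\ref{sec:gje} sets up the equation. Section~\ref{sec:res} contains the algorithm and its analysis, and Section~\ref{sec:app} treats the reflector problem.

\section{Semi-discrete generated Jacobian equation}\label{sec:gje}
Throughout, $X$ is a compact subset of a bounded open set $\Omega\subset\R^d$, and $\mu=\rho\,dx$, where $\rho$ is a bounded probability density vanishing outside $X$. The target is $Y=\{y_0,\dots,y_n\}$, with $N=n+1\ge2$ distinct points and masses $\nu_i>0$ of sum one.

\medskip\noindent\textbf{Notations.} We write $\|\cdot\|$ for the $\ell_1$ norm on $\R^n$ and for the associated operator norm, and $\|\cdot\|_2$ for Euclidean norms. Inequalities and absolute values of vectors are understood componentwise. The canonical basis is $e_1,\dots,e_n$, and we set $e_0=0$, $\1_S=\sum_{i\in S}e_i$ and $\1=(1,\dots,1)$. For the theorems of Rademacher and Alexandrov, the area and coarea formulas, and the space $BV$, we refer to~\cite{EG}.

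\subsection{Generating function}
\begin{definition}[Generating function]\label{def:G}
Let $I$ be an open interval. A map $G:\Omega\times Y\times I\to\R$ is a generating function if each $G_i=G(\cdot,y_i,\cdot)$ is of class $\Class^1$ and
\begin{gather}
\partial_vG_i<0,\tag{Mono}\label{Mono}\\
(i,v)\mapsto(G_i(x,v),\nabla_xG_i(x,v))\text{ is injective for each }x\in\Omega,\tag{Twist}\label{Twist}\\
\inf_{x\in\Omega}G_i(x,v)\to+\infty\text{ as }v\to\inf I.\tag{UC}\label{UC}
\end{gather}
\end{definition}

We normalize the problem as in~\cite{GMT}. Using \eqref{UC}, choose successively $\gamma,\alpha,\beta\in I$ such that
\begin{equation}\label{eq:box}
G_i(x,\gamma)<G_0(x,\alpha)<G_i(x,\beta)\qquad(x\in X,\ 1\le i\le n).
\end{equation}
We fix $\psi_0=\alpha$, so that the unknown is $\psi=(\psi_1,\dots,\psi_n)\in Q:=[\beta,\gamma]^n$. Let $I_0\subset I$ be a compact interval containing $\alpha,\beta,\gamma$, and fix constants such that, on $X\times I_0$,
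\[ 0<a\le-\partial_vG_i\le A,\qquad\|\nabla_xG_i\|_2\le B. \]
For distinct $i,j\in\{0,\dots,n\}$, set
\begin{align*}
\Lag_i(\psi)&=\{x\in\Omega\mid G_i(x,\psi_i)\ge G_k(x,\psi_k)\text{ for all }k\},\\
\Gamma_{ij}(\psi)&=\{x\in\Omega\mid G_i(x,\psi_i)=G_j(x,\psi_j)\},
\end{align*}
and $H_i(\psi)=\mu(\Lag_i(\psi))$. With $\Pi$ the coordinatewise projection onto $Q$, the generated Jacobian equation reads
\begin{equation}\tag{GJE}
F(\psi)=0,\qquad\text{where }F:\R^n\to\R^n,\quad F_i(\psi)=\nu_i-H_i(\Pi\psi).
\end{equation}
By \eqref{eq:box}, some cell has zero mass when $\psi\in\partial Q$. The zeros of $F$ therefore lie in $\inter(Q)$.

\subsection{Monotonicity of the mass function}
\begin{definition}[Weights, Z-maps]
The \emph{weights} of an $n\times n$ matrix $M$ are $m_{ij}=-M_{ij}$ for $i\neq j$ in $\{1,\dots,n\}$, and $m_{0j}=\sum_iM_{ij}$. Thus
\begin{equation}\label{eq:weights}
M=\sum_{j=1}^n\ \sum_{0\le i\le n,\ i\ne j}m_{ij}(e_j-e_i)e_j^T.
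\end{equation}
A Lipschitz map $E:\R^n\to\R^n$ is a \emph{Z-map} if $E_i$ is nonincreasing in the $j$-th variable for $j\ne i$, and $\sum_iE_i$ is nondecreasing in every variable. The weights of $\D E$ are then nonnegative wherever $\D E$ exists.
\end{definition}

\begin{proposition}\label{prop:lip}
The sets $\Gamma_{ij}(\psi)$ are $\mu$-negligible. The map $F$ is a Z-map, with a Lipschitz constant $L$ that depends on $\rho$ only through $\|\rho\|_\infty$, and it has a zero.
\end{proposition}
\begin{proof}
Consider the functions $f=G_i(\cdot,v)-G_j(\cdot,v')$ with $i\ne j$ and $v,v'\in I_0$. By \eqref{Twist} and compactness, there is $c_G\in\,]0,1]$ such that $|f|+\|\nabla f\|_2\ge c_G$ on $X$ for all of them. Cover $X$ by $O(h^{-d})$ cubes of side $h\le1$ contained in $\Omega$, on each of which every $\nabla f$ oscillates by at most $c_G/(4\sqrt d)$.

Let $\eta\le c_G/2$. If a cube meets $X\cap\{|f|\le\eta\}$, then one partial derivative of $f$ has modulus at least $c_G/(4\sqrt d)$ on the whole cube. By Fubini's theorem,
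\[ \mu(\{|f|\le\eta\})\le C\|\rho\|_\infty\,\eta/(c_Gh), \]
where $C$ depends on $d$ and $X$. For $\eta>c_G/2$ this is trivial, after enlarging $C$. Taking $\eta=0$ gives the first claim. If $\psi_j$ changes by $\tau$, a point of $X$ can change cell only if $|G_j(x,\psi_j)-G_i(x,\psi_i)|\le A|\tau|$ for some $i\neq j$. Hence we may take
\[ L=2CNA\|\rho\|_\infty/(c_Gh). \]
By \eqref{Mono}, $H_i$ is nondecreasing in $\psi_j$ for $j\ne i$. Since $\sum_iF_i=H_0\circ\Pi-\nu_0$, the map $F$ is a Z-map.

Finally, let $\psi$ minimize $\sum_i\psi_i$ on the compact set $\{\psi\in Q\mid F(\psi)\ge0\}$, which contains $\gamma\1$. Then $H_0(\psi)\ge\nu_0>0$, so $\psi_i>\beta$ for all $i$. If $F_i(\psi)>0$, we could decrease $\psi_i$ slightly and remain in the set. Hence $F(\psi)=0$.
\end{proof}

When $G$ is $\Class^2$, one can take $h$ proportional to $c_G$, so that $L=O(N\|\rho\|_\infty c_G^{-2})$. Note also that $\|F\|\le2$, and that $\sum_{i=0}^n|H_i(\psi)-\nu_i|\le2\|F(\psi)\|$ on $Q$.

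\begin{lemma}\label{lem:sign}
Let $E$ be a Z-map. For $S\subset\{1,\dots,n\}$, the function $E_S=\sum_{i\in S}E_i$ is nondecreasing in the variables indexed by $S$ and nonincreasing in the others. If $s\in\{\pm1\}^n$ and $s_i(z_i-z_i')\ge0$ for all $i$, then $\sca{s}{E(z)-E(z')}\ge0$.
\end{lemma}
\begin{proof}
The first claim follows from the definition and from $E_S=\sum_iE_i-\sum_{i\notin S}E_i$. For the second, apply the first to $\{i\mid s_i=1\}$ and to its complement.
\end{proof}

\section{Resolution of the generated Jacobian equation}\label{sec:res}
Sections~\ref{sec:reg} and~\ref{sec:nondeg} provide substitutes for the $\Class^1$ regularity of $H$ and for the description of $\ker\D H$ in~\cite{GMT}. Sections~\ref{sec:path} and~\ref{sec:scales} construct a procedure that reduces the residual from any starting point. The main theorem is proved in Section~\ref{sec:algo}, and the lower bound in Section~\ref{sec:lower}.

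\subsection{Semismoothness of $H$}\label{sec:reg}
\begin{definition}[Semismoothness]
For $f$ Lipschitz near a point $\psi^*$, let
\[
\omega_f(r)=\sup_{0<\|v\|\le r,\ 0\le\lambda<1}\frac{\|f(\psi^*+\lambda v)-(1-\lambda)f(\psi^*)-\lambda f(\psi^*+v)\|}{(1-\lambda)\|v\|}.
\]
We say that $f$ is \emph{semismooth} at $\psi^*$ if $\omega_f(r)\to0$ as $r\to0$.
\end{definition}

This is a derivative-free form of the notion of~\cite{Mif,QS}. If $f$ is differentiable at $\psi^*+v$, letting $\lambda\to1$ gives
\begin{equation}\label{eq:ss}
\|f(\psi^*+v)-f(\psi^*)-\D f(\psi^*+v)v\|\le\omega_f(\|v\|)\,\|v\|.
\end{equation}

\begin{lemma}\label{lem:ss}
One has $\omega_f\le2\operatorname{Lip}(f)$. Functions of class $\Class^1$ are semismooth. A Lipschitz function of one variable is semismooth at any point where its derivative has essential left and right limits. Sums, maxima and minima of real semismooth functions are semismooth, and so is $\Phi\circ f$ if $f$ is semismooth at $\psi^*$ and $\Phi:\R\to\R$ is semismooth at $f(\psi^*)$.
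\end{lemma}
\begin{proof}
Let $\varphi(s)=f(\psi^*+sv)$. The vector in the numerator of $\omega_f$ equals $1-\lambda$ times the difference between the means of $\varphi'$ on $[0,1]$ and on $[\lambda,1]$. This proves the first three claims. Sums are immediate. If $f(\psi^*)=g(\psi^*)$, then $\omega_{\max(f,g)}\le\max(\omega_f,\omega_g)$. Otherwise $\max(f,g)$ coincides with $f$ or with $g$ near $\psi^*$. Minima are similar. Finally, comparing both terms with $\Phi((1-\lambda)f(\psi^*)+\lambda f(\psi^*+v))$ gives
\[ \omega_{\Phi\circ f}(r)\le\operatorname{Lip}(\Phi)\,\omega_f(r)+\operatorname{Lip}(f)\,\omega_\Phi(\operatorname{Lip}(f)\,r).\qedhere \]
\end{proof}

\begin{definition}[One-sided limits]
Condition (Lim) holds if, for every $\psi\in Q$, every unit vector $e$ and almost every line parallel to $e$, the restriction of $\rho$ to the line has essential left and right limits at each point of the line lying in some $\Gamma_{ij}(\psi)$.
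\end{definition}

A function in $BV(\R^d)$ has bounded essential variation on almost every line of a given direction. So (Lim) holds for every $G$ and $Y$ if $\rho\in BV(\R^d)$, or if $\rho$ is continuous on $X$ and $X$ has finite perimeter.

\begin{proposition}\label{prop:reg}
\leavevmode
\begin{enumerate}
\item[(a)] Under \textup{(Lim)}, the map $F$ is semismooth at every $\psi^*\in\inter(Q)$.
\item[(b)] If $G$ is $\Class^2$ and $\rho\in BV(\R^d)$, then each $H_i$ is locally a difference of two convex functions in $\inter(Q)$.
\end{enumerate}
\end{proposition}
\begin{proof}
\textbf{Step 1. Reduction to segments.} Fix $\psi^*\in\inter(Q)$ and $x_0\in X$, and let $\mathcal A=\{i\mid x_0\in\Lag_i(\psi^*)\}$. By \eqref{Twist}, the vectors $\nabla_xG_i(x_0,\psi_i^*)$, $i\in\mathcal A$, are distinct. Choose a unit vector $e$ whose scalar products with them are distinct, and order $\mathcal A$ by increasing scalar product, writing $i\prec j$. Use orthonormal coordinates $x=(x',s)$ centered at $x_0$, with $s$ along $e$.

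By continuity and the implicit function theorem, there is an open cylinder $\mathcal O=\mathcal O'\times\,]-s_0,s_0[\,\subset\Omega$ around $x_0$ such that the following holds for $\psi$ in a ball around $\psi^*$. Only the cells indexed by $\mathcal A$ meet $\mathcal O$. For $i\prec j$, the function $G_j(\cdot,\psi_j)-G_i(\cdot,\psi_i)$ is strictly increasing in $s$ on $\mathcal O$, and vanishes at a single $s=s_{ij}(x',\psi)\in\,]-s_0,s_0[$. The function $s_{ij}$ is $\Class^1$ with bounded derivatives. If $G$ is $\Class^2$, it is $\Class^2$ with bounded second derivatives.

For $i\in\mathcal A$, the slice of $\Lag_i(\psi)\cap\mathcal O$ over $x'$ is therefore, up to endpoints, the interval between
\[ l=\max\bigl(-s_0,\max_{j\prec i}s_{ji}\bigr)\quad\text{and}\quad u=\max\Bigl(l,\min\bigl(s_0,\min_{j\succ i}s_{ij}\bigr)\Bigr). \]
We cover $X$ by finitely many such cylinders and take a partition of unity. Near $\psi^*$, the function $H_i$ is then a finite sum of terms
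\begin{equation}\label{eq:slice}
\int_{\mathcal O'}\bigl[\Phi_{x'}(u(x',\psi))-\Phi_{x'}(l(x',\psi))\bigr]dx',\qquad\Phi_{x'}(s)=\int_{-\infty}^s(\zeta\rho)(x',s')\,ds',
\end{equation}
with $\zeta\in\Class_c^\infty(\mathcal O)$.

\smallskip\noindent\textbf{Step 2. Proof of (a).} Each of $l(x',\psi^*)$ and $u(x',\psi^*)$ is either $\pm s_0$, near which $\zeta$ vanishes, or the coordinate of a point of some $\Gamma_{jk}(\psi^*)$. By (Lim) and Lemma~\ref{lem:ss}, the bracket in \eqref{eq:slice} is semismooth at $\psi^*$ for almost every $x'$. Its Lipschitz constant is bounded uniformly in $x'$. The modulus $\omega$ of an integral is at most the integral of the moduli, so dominated convergence gives (a).

\smallskip\noindent\textbf{Step 3. Proof of (b).} Now $\partial_s(\zeta\rho)$ is a finite signed measure. Integrating by parts in $s$, the term \eqref{eq:slice} equals
\[ \int_{\mathcal O}\bigl[(u(x',\psi)-s)_+-(l(x',\psi)-s)_+\bigr]\,d\,\partial_s(\zeta\rho)(x',s). \]
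Consider the differences of two bounded continuous functions of $(x,\psi)$ that are convex in $\psi$. They form a vector space containing $s$ and the $s_{ij}$. This space is stable under maxima, because
\[ \max(f_1-f_2,g_1-g_2)=\max(f_1+g_2,g_1+f_2)-(f_2+g_2). \]
So it contains the integrand. Splitting $\partial_s(\zeta\rho)$ into its positive and negative parts proves (b).
\end{proof}

\subsection{Non-degeneracy of $H$}\label{sec:nondeg}
We measure the conditioning of the equation by
\[ \chi(\eps)=\sup\Bigl\{\frac{\dist(\psi,F^{-1}(0))}{\|F(\psi)\|}\ \Big|\ \psi\in Q,\ \|F(\psi)\|>\eps\Bigr\}\qquad(\eps\ge0), \]
with $\sup\emptyset=0$. One always has $\chi(\eps)\le n(\gamma-\beta)/\eps$. We give two situations in which $\chi(0)$ is finite.

\begin{lemma}\label{lem:cut}
A matrix $M$ with nonnegative weights is invertible if and only if, for every nonempty $S\subset\{1,\dots,n\}$,
\[ \sca{\1_S}{M\1_S}=\sum_{j\in S}\ \sum_{i\in\{0,\dots,n\}\setminus S}m_{ij}>0. \]
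\end{lemma}
\begin{proof}
If the sum vanishes, the columns indexed by $S$ are supported in $S$ and have zero sum, so they are linearly dependent. Conversely, let $M^Tz=0$ with $\max_iz_i>0$. Put $z_0=0$, and let $S$ be the set where $z$ is maximal. For $j\in S$, the equation $\sum_{i\ne j}m_{ij}(z_j-z_i)=0$ forces $m_{ij}=0$ for all $i\notin S$.
\end{proof}

We call $\nu$ \emph{regular} if $F$ has a zero $\psi^*$ at which it is differentiable with invertible differential.

\begin{proposition}\label{prop:ae}
Almost every $\nu$, for the Lebesgue measure on the simplex, is regular. If $\nu$ is regular, then $\psi^*$ is the only zero of $F$ and $\chi(0)<\infty$. If $G$ is $\Class^2$ and $\rho\in BV(\R^d)$, then for almost every $\nu$ one also has
\begin{equation}\label{eq:second}
F(\psi^*+v)=\D F(\psi^*)v+O(\|v\|^2).
\end{equation}
\end{proposition}
\begin{proof}
The Lipschitz map $(H_1,\dots,H_n)$ on $\inter(Q)$ does not depend on $\nu$. It is differentiable almost everywhere. Under the assumptions of the last claim, it has a second order expansion almost everywhere, by Proposition~\ref{prop:reg}(b) and Alexandrov's theorem. By the area formula, the images of these exceptional sets and of the set where the differential is singular are negligible. Since $F$ always has a zero, this gives both statements about almost every $\nu$.

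Let $\nu$ be regular and let $\psi$ be any zero. If $S=\{i\mid\psi_i>\psi_i^*\}$ is nonempty, Lemmas~\ref{lem:sign} and~\ref{lem:cut} give, for small $\tau>0$,
\[ 0=F_S(\psi)\ge F_S(\psi^*+\tau\1_S)=\tau\sca{\1_S}{\D F(\psi^*)\1_S}+o(\tau)>0. \]
So $\psi\le\psi^*$, and symmetrically $\psi\ge\psi^*$. The ratio defining $\chi(0)$ is bounded near $\psi^*$ because $\D F(\psi^*)$ is invertible, and elsewhere by compactness.
\end{proof}

\begin{definition}[Connected source]
Condition (Conn) holds if there is a connected open set $U\subset X$ with $\mu(U)=1$, on each compact subset of which $\rho$ has a positive lower bound.
\end{definition}

\begin{proposition}\label{prop:conn}
Assume \textup{(Conn)} and let $\delta=\frac12\min_i\nu_i$. There is $c>0$, depending only on $\mu$, $\delta$ and $B$, with the following property. Let $\psi,\psi'\in Q$ have all their cells of mass at least $\delta$, and let $S\subset\{1,\dots,n\}$ be nonempty. If $p,q\ge0$ satisfy $\psi_i'-\psi_i\ge p$ on $S$ and $\psi_i'-\psi_i\le q$ outside $S$, then
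\begin{equation}\label{eq:cut}
F_S(\psi')-F_S(\psi)\ge c\,(ap-Aq)\qquad\text{whenever }ap>Aq.
\end{equation}
Moreover $F$ has a unique zero, and
\begin{equation}\label{eq:chi}
\chi(0)\le\max\Bigl(\frac{n^2(A/a)^n}{ac},\ \frac{n(\gamma-\beta)}{\delta}\Bigr).
\end{equation}
\end{proposition}
\begin{proof}
Let $U'$ be a connected finite union of open balls with $\overline{U'}\subset U$ and $\mu(U')\ge1-\delta/2$. It satisfies a Poincar\'e inequality $\int_{U'}|f-\bar f|\le C_P\int_{U'}\|\nabla f\|_2$, where $\bar f$ is the mean of $f$ on $U'$. Set $s=ap-Aq$ and
\[ \varphi=\max_{i\in S}G_i(\cdot,\psi_i)-\max_{i\in\{0,\dots,n\}\setminus S}G_i(\cdot,\psi_i). \]
Replacing $\psi$ by $\psi'$ lowers $\varphi$ by at least $s$ on $X$. Therefore
\[ \sum_{i\in S}H_i(\psi)=\mu(\{\varphi>0\}),\qquad\sum_{i\in S}H_i(\psi')\le\mu(\{\varphi\ge s\}). \]
So the left side of \eqref{eq:cut} is at least $\mu(\{0<\varphi<s\})$. Moreover $\{\varphi\le0\}$ and $\{\varphi\ge s\}$ have mass at least $\delta$, so each meets $U'$ in a set of volume at least $\delta/(2\|\rho\|_\infty)$. The Poincar\'e inequality for $f=\min(\varphi_+,s)$ gives
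\[ \frac{s\,\delta}{2\|\rho\|_\infty}\le\frac{2BC_P}{\inf_{U'}\rho}\,\mu(\{0<\varphi<s\}), \]
which proves \eqref{eq:cut}.

Let $\psi^*$ be a zero and let $\psi\in Q$ satisfy $r=\|F(\psi)\|\le\delta$. All the cells of $\psi$ then have mass at least $\delta$. Let $d_1<\dots<d_k$ be the positive values taken by $\psi_i-\psi_i^*$, and let $d_0=0$. Applying \eqref{eq:cut} to $S=\{i\mid\psi_i-\psi_i^*\ge d_j\}$ gives $ad_j\le Ad_{j-1}+r/c$. Hence $d_k\le n(A/a)^nr/(ac)$. Exchanging $\psi$ and $\psi^*$ bounds the negative values in the same way. Uniqueness and \eqref{eq:chi} follow, the case $r>\delta$ being trivial.
\end{proof}

\subsection{Newton's method for a smoothed equation}\label{sec:path}
Let $\xi=(\xi_1,\dots,\xi_n)$ have independent coordinates with density $\frac12e^{-|s|}$. For a Z-map $E$ and $t>0$, set
\[ E^t(\theta)=\E\,E(\theta+t\xi). \]
This is a convolution, and the algorithms below are deterministic. The map $E^t$ is $\Class^1$, and
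\begin{equation}\label{eq:deriv}
\partial_jE^t(\theta)=\E\,\partial_jE(\theta+t\xi)=t^{-1}\,\E[\sign(\xi_j)E(\theta+t\xi)].
\end{equation}
Each weight $m_{ij}(\theta)$ of $\D E^t(\theta)$ is the convolution of a nonnegative function with a multiple of $e^{-\|\cdot\|/t}$. Hence, however irregular $E$ may be,
\begin{equation}\label{eq:harnack}
m_{ij}(\theta')\le e^{\|\theta'-\theta\|/t}\,m_{ij}(\theta).
\end{equation}
The next lemma turns this into estimates that involve no condition number.

\begin{lemma}\label{lem:tree}
Let $M$ have nonnegative weights, with $m_{0j}>0$ for all $j$, and let $f\in\R^n$ have positive entries. Then $h=M^{-1}f$ has positive entries. If $\eta\le1$ and the weights of $M'$ satisfy $e^{-\eta}m_{ij}\le m'_{ij}\le e^\eta m_{ij}$, then
\begin{gather*}
e^{-2n\eta}h\le M'^{-1}f\le e^{2n\eta}h,\\
|M^{-1}(M'-M)v|\le4n\eta\,h\quad\text{whenever }|v|\le h.
\end{gather*}
\end{lemma}
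\begin{proof}
Both matrices are invertible by Lemma~\ref{lem:cut}. By the all minors matrix-tree theorem~\cite{Cha}, $\det M$ and the entries of the adjugate of $M$ are homogeneous polynomials in the weights, with nonnegative coefficients, of degrees $n$ and $n-1$ respectively. So $M^{-1}$ has nonnegative entries, and $h_k=p_k/p>0$, where $p$ and $p_k$ are such polynomials of degrees $n$ and $n-1$. This gives the first estimate. By Euler's identity,
\[ \sum_{i,j}m_{ij}\Bigl|\frac{\partial h_k}{\partial m_{ij}}\Bigr|\le h_k\sum_{i,j}\Bigl(\frac{m_{ij}}{p_k}\frac{\partial p_k}{\partial m_{ij}}+\frac{m_{ij}}{p}\frac{\partial p}{\partial m_{ij}}\Bigr)=(2n-1)h_k. \]
By \eqref{eq:weights}, $\partial h/\partial m_{ij}=-h_jM^{-1}(e_j-e_i)$. Since $|m'_{ij}-m_{ij}|\le2\eta m_{ij}$, we get
\[ |M^{-1}(M'-M)v|\le2\eta\sum_{i,j}m_{ij}h_j|M^{-1}(e_j-e_i)|\le4n\eta\,h.\qedhere \]
\end{proof}

A \emph{Newton step} consists in evaluating a map and a smoothed Jacobian matrix at one point, and solving at most two $n\times n$ linear systems with this matrix.

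\begin{proposition}\label{prop:path}
Let $E$ be a Z-map such that the weights $m_{0j}$ of $\D E$ are positive almost everywhere. Assume that $|E_i(q)-\Lambda q_i|\le3\Lambda$ for some $\Lambda>0$ and all $i$ and $q$. Then $E^t$ has a unique zero $\bar\theta$. Put $\theta^0=4\cdot\1$, $f=E^t(\theta^0)$, $\sigma_0=1$, $\varrho=t/(200n)$, and iterate
\begin{equation}\label{eq:path}
\begin{aligned}
\sigma_{k+1}&=\bigl(\sigma_k-\varrho/\|\D E^t(\theta^k)^{-1}f\|\bigr)_+,\\
\theta^{k+1}&=\theta^k-\D E^t(\theta^k)^{-1}\bigl(E^t(\theta^k)-\sigma_{k+1}f\bigr)
\end{aligned}
\end{equation}
until $\sigma_k=0$. This takes at most $1+1600n^2/t$ Newton steps, and the last iterate $\theta$ satisfies $\|\theta-\bar\theta\|\le t$.
\end{proposition}
\begin{proof}
The map $E^t$ also satisfies $|E_i^t(\theta)-\Lambda\theta_i|\le3\Lambda$, so it is proper. Its differential is invertible by Lemma~\ref{lem:cut}. By Hadamard's theorem it is a diffeomorphism of $\R^n$. Moreover $\bar\theta\in[-3,3]^n$ and $f\ge\Lambda\1$.

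Let $h(\theta)=\D E^t(\theta)^{-1}f$. The curve $\theta(\sigma)=(E^t)^{-1}(\sigma f)$, $0\le\sigma\le1$, joins $\bar\theta$ to $\theta^0$. Its velocity $h(\theta(\sigma))$ has positive entries, so its length in $\ell_1$ is $\|\theta^0-\bar\theta\|\le7n$.

Set $w^k=\varrho\,h(\theta^k)/\|h(\theta^k)\|$. We show by induction that
\begin{equation}\label{eq:inv}
|\theta^k-\theta(\sigma_k)|\le w^k,
\end{equation}
which is clear for $k=0$. Let $\mathcal B$ be the ball of center $\theta^k$ and radius $3\varrho$, and let $M=\D E^t(\theta^k)$. By \eqref{eq:harnack}, Lemma~\ref{lem:tree} applies with $2n\eta=0.03$ to any average $M'$ of values of $\D E^t$ on $\mathcal B$. In particular,
\begin{equation}\label{eq:hclose}
e^{-0.03}h(\theta^k)\le h\le e^{0.03}h(\theta^k)\quad\text{on }\mathcal B.
\end{equation}
Let $\sigma$ decrease from $\sigma_k$ to $\sigma_{k+1}$. As long as $\theta(\sigma)$ stays in $\mathcal B$, \eqref{eq:inv} and \eqref{eq:hclose} give $|\theta^k-\theta(\sigma)|\le2.04\,w^k$. Since $\|w^k\|=\varrho$, the curve cannot reach $\partial\mathcal B$. So $v=\theta^k-\theta(\sigma_{k+1})$ satisfies $|v|\le2.04\,w^k$. Taking for $M'$ the mean of $\D E^t$ on the segment from $\theta(\sigma_{k+1})$ to $\theta^k$, we obtain
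\[ |\theta^{k+1}-\theta(\sigma_{k+1})|=|M^{-1}(M-M')v|\le0.06\cdot2.04\,w^k\le0.13\,w^k. \]
Thus $\theta^{k+1}\in\mathcal B$, and $w^{k+1}\ge e^{-0.06}w^k$ by \eqref{eq:hclose}. This proves \eqref{eq:inv} at rank $k+1$.

If $\sigma_{k+1}>0$, the arc between $\theta(\sigma_{k+1})$ and $\theta(\sigma_k)$ has length at least $e^{-0.03}\varrho\ge7\varrho/8$, by \eqref{eq:hclose}. There are therefore at most $8n/\varrho=1600n^2/t$ such steps. When $\sigma_k=0$, \eqref{eq:inv} gives $\|\theta^k-\bar\theta\|\le\varrho\le t$.
\end{proof}

\subsection{Choice of the smoothing scales}\label{sec:scales}
The cost in Proposition~\ref{prop:path} is proportional to $1/t$, so we cannot let $t$ decrease like $\eps$. We keep $t$ fixed and change variables instead, magnifying each coordinate axis around the last computed point.

Let $p\in Q$ with $r=\|F(p)\|>0$. Let $b$ be an integer such that $P=e^b\ge\max(50,N,L)$, and set
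\[ \Lambda=P^5,\qquad t=\frac1{60nb},\qquad R(z)=z+\frac1rF(p+rP^2\,\Pi_1z), \]
where $\Pi_1$ is the projection onto $[-1,1]^n$. The equation $R=0$ is a rescaled proximal regularization of $F=0$. The map $R-\mathrm{id}$ is a Z-map whose components are bounded by $1+nLP^2\le\Lambda$, and $R$ is $2P^3$-Lipschitz. By Lemma~\ref{lem:sign}, for $s\in\{\pm1\}^n$,
\begin{equation}\label{eq:accr}
s_i(z_i-z_i')\ge0\text{ for all }i\quad\Longrightarrow\quad\|z-z'\|\le\sca{s}{R(z)-R(z')}.
\end{equation}

A \emph{scale} is a map $g(q)=(g_1(q_1),\dots,g_n(q_n))$, where each $g_i$ is an increasing piecewise affine bijection of $\R$ with $g_i(q_i)=\Lambda q_i$ for $|q_i|\ge1$. Since $|g_i(q_i)-\Lambda q_i|\le2\Lambda$, the map $E=R\circ g$ satisfies the assumptions of Proposition~\ref{prop:path}.

For an interval $W$, let $T_W$ be the increasing bijection of $\R$ that is the identity outside $[-1,1]$, has slope $2c_W$ on $W\cap[-1,1]$, and has slope $c_W$ on the rest of $[-1,1]$. Here $c_W=2/(2+|W\cap[-1,1]|)$, where $|\cdot|$ denotes length. Composing the $g_i$ with inverses of such maps yields again a scale.

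\begin{algorithm}[ht]
\caption{The procedure $\mathrm{Reduce}(p,b)$}\label{alg:reduce}
\begin{algorithmic}[1]
\State $g\gets\Lambda\,\mathrm{id}$
\For{$36nb$ rounds}
\State Compute $\theta$ by the iteration \eqref{eq:path} for $E=R\circ g$
\State Record the candidate $\Pi(p+rP^2g(\theta))$
\State For each $i$, set $W_i=[\theta_i-\frac1{4n},\theta_i+\frac1{4n}]$ and $g_i\gets g_i\circ T_{W_i}^{-1}$
\EndFor
\State \Return a candidate at which $\|F\|$ is smallest
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:reduce}
Algorithm~\ref{alg:reduce} uses at most $Cn^4b^2$ Newton steps, where $C$ is an absolute constant. If $e^b\ge4\dist(p,F^{-1}(0))/r$, then its output $p'$ satisfies $\|F(p')\|\le e^{-b}r$.
\end{proposition}
\begin{proof}
The count follows from Proposition~\ref{prop:path}.

\smallskip\noindent\textbf{Step 1. The zero of $R$.} The map $\mathrm{id}-R$ is continuous and bounded, so $R$ has a zero $z^*$ by Brouwer's theorem. By \eqref{eq:accr}, $\|z^*\|\le\|R(0)\|=1$. Hence $F(p+rP^2z^*)=-rz^*$.

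Write a zero of $F$ closest to $p$ as $p+rP^2z^\circ$, and choose signs with $s_i(z_i^*-z_i^\circ)\ge0$. Lemma~\ref{lem:sign} applied to $F$ gives $\sca{s}{z^*}\le0$. Hence $\|z^*-z^\circ\|\le-\sca{s}{z^\circ}\le\|z^\circ\|$, and
\begin{equation}\label{eq:prox}
\|F(p+rP^2z^*)\|\le2r\|z^\circ\|=2P^{-2}\dist(p,F^{-1}(0))\le\frac r{2P}.
\end{equation}

\smallskip\noindent\textbf{Step 2. Selection of a round.} Let $V_i=[z_i^*-P^{-9},z_i^*+P^{-9}]$. For every scale, $g_i^{-1}(V_i)\subset[-1,1]$, so the product $\prod_i\frac12|g_i^{-1}(V_i)|$ is at most $1$. Its initial value is $P^{-14n}=e^{-14nb}$.

A round multiplies the $i$-th factor by at least $c_{W_i}\ge e^{-1/(4n)}$, and by $2c_{W_i}$ if $V_i\subset g_i(W_i)$. If this inclusion holds for some $i$, the product is thus multiplied by at least $2e^{-1/4}>e^{0.4}$. This cannot happen in all $36nb$ rounds.

We fix a round in which it does not happen, and denote by $g$ the scale used to compute $\theta$ in that round. For each $i$, pick $\hat z_i\in V_i\setminus g_i(W_i)$. As $g_i(W_i)$ is an interval, there is a sign $s_i$ such that
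\begin{equation}\label{eq:side}
s_i(g_i-\hat z_i)>0\quad\text{on }W_i.
\end{equation}

\smallskip\noindent\textbf{Step 3. In this round, $g(\theta)$ is close to $z^*$.} Let $\bar\theta$ be the zero of $(R\circ g)^t$ and let $q=\bar\theta+t\xi$, so that $\E\,R(g(q))=0$. Let $\tilde q$ be the projection of $q$ onto $\prod_iW_i$. Since $\frac1{4n}=15bt$ and $|\bar\theta_i-\theta_i|\le t$, we have $|q_i-\tilde q_i|\le t(|\xi_i|+1-15b)_+$. The function $g_i$ increases by $2\Lambda$ on $[-1,1]$ and has slope $\Lambda$ elsewhere. Therefore
\[ \E|g_i(q_i)-g_i(\tilde q_i)|\le(2+t)\Lambda\,e^{1-15b}\le3eP^{-10}\le P^{-9}. \]
By \eqref{eq:side}, we can apply \eqref{eq:accr} to $g(\tilde q)$ and $\hat z$ with signs that do not depend on $\xi$. Taking expectations,
\begin{align*}
\E\|g(\tilde q)-\hat z\|&\le\sca{s}{\E[R(g(\tilde q))-R(g(q))]+R(z^*)-R(\hat z)}\\
&\le2P^3\cdot2nP^{-9}\le4P^{-5}.
\end{align*}
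The event $s_i\xi_i\ge1$ has probability $1/(2e)>1/6$. On this event $s_i(\tilde q_i-\theta_i)\ge0$, so that $|g_i(\tilde q_i)-\hat z_i|\ge|g_i(\theta_i)-\hat z_i|$ by \eqref{eq:side}. Hence $\|g(\theta)-\hat z\|\le24P^{-5}$, and $\|g(\theta)-z^*\|\le25P^{-5}$.

Since $F\circ\Pi=F$, \eqref{eq:prox} shows that the candidate of this round has residual at most
\[ \frac r{2P}+L\,rP^2\cdot25P^{-5}\le\frac r{2P}+\frac{25r}{P^2}\le\frac rP.\qedhere \]
\end{proof}

\subsection{Smoothed Newton algorithm}\label{sec:algo}
Each iteration first tries two full Newton steps, and calls Algorithm~\ref{alg:reduce} only if neither of them halves the residual. These steps are well defined. Indeed, by \eqref{eq:box} the function $\sum_iF_i$ is not constant in any of its variables. So the weights $m_{0j}$ of $\D F^\tau$ are positive everywhere, and $\D F^\tau$ is invertible by Lemma~\ref{lem:cut}.

\begin{algorithm}[ht]
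\caption{Smoothed Newton algorithm to solve (GJE)}\label{alg:main}
\begin{algorithmic}[1]
\Require $\eps\in[0,1[$; any $\psi^0\in Q$; a Lipschitz bound $L$ for $F$
\Ensure $\psi\in Q$ such that $\|F(\psi)\|\le\eps$
\State $k\gets0$ and $b\gets\lceil\log\max(50,N,L)\rceil$
\While{$r_k:=\|F(\psi^k)\|>\eps$}
\State Compute $\Pi\bigl(\psi^k-\D F^\tau(\psi^k)^{-1}F(\psi^k)\bigr)$ for $\tau=r_k$ and $\tau=r_k^2$
\State $\psi^{k+1}\gets$ the one of these two points with smaller residual
\If{$\|F(\psi^{k+1})\|>r_k/2$}
\State $\psi^{k+1}\gets\mathrm{Reduce}(\psi^k,b)$
\If{$\|F(\psi^{k+1})\|>e^{-b}r_k$}
\State $\psi^{k+1}\gets\psi^k$ and $b\gets2b$ \Comment{the call fails}
\EndIf
\EndIf
\State $k\gets k+1$
\EndWhile
\State \Return $\psi^k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polynomial, linear and superlinear convergence]\label{th:main}
Let $G$ be a generating function in the sense of Definition~\ref{def:G}, and let $\rho$ be any bounded probability density on $X$. Put $\ell_\eps=\log(50+N+L+4\chi(\eps))$. There is an absolute constant $C$ such that the following holds for every $\psi^0\in Q$.
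\begin{enumerate}
\item[(i)] For $\eps\in\,]0,1[$, the number of Newton steps of Algorithm~\ref{alg:main}, including those made in Algorithm~\ref{alg:reduce}, is at most
\[ CN^4\ell_\eps\Bigl(\ell_\eps+\log\frac1\eps\Bigr)=O\Bigl(N^4\log^2\frac{N(1+L+\gamma-\beta)}\eps\Bigr). \]
\end{enumerate}
Now run the algorithm with $\eps=0$, and suppose that it does not stop at an exact solution.
\begin{enumerate}
\item[(ii)] Assume that $\nu$ is regular, which is the case for almost every $\nu$, or that \textup{(Conn)} holds. Then $\ell_0<\infty$, the iterates converge to the unique solution, and the residual after $K$ Newton steps is at most $2\exp\bigl(\ell_0-K/(CN^4\ell_0)\bigr)$.
\item[(iii)] Assume that $\nu$ is regular, or that \textup{(Conn)} and \textup{(Lim)} hold. Then Algorithm~\ref{alg:reduce} is called only finitely many times, and $r_{k+1}=o(r_k)$.
\item[(iv)] If $G$ is $\Class^2$ and $\rho\in BV(\R^d)$, then $r_{k+1}=O(r_k^2)$ for almost every $\nu$.
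\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Step 1. Global bounds.} By Proposition~\ref{prop:reduce}, a call to Reduce can fail only if $e^b<4\chi(\eps)$. So $b\le2\ell_\eps$ throughout. As $b$ doubles after each failure, the failed calls cost $O(N^4\ell_\eps^2)$ Newton steps in total.

The residual is nonincreasing and $r_0\le2$. A successful call costs $O(N^4\ell_\eps b)$ steps and divides the residual by at least $e^b$. The sum of $b$ over the successful calls is therefore at most $\log(2/\eps)+2\ell_\eps$. Each iteration without a call costs two steps and halves the residual. Summing these costs and using $\chi(\eps)\le n(\gamma-\beta)/\eps$ proves (i).

In (ii), Propositions~\ref{prop:ae} and~\ref{prop:conn} give uniqueness and $\chi(0)<\infty$. The rate follows from (i), since $\ell_\eps\le\ell_0$ and the iterates do not depend on $\eps$.

\smallskip\noindent\textbf{Step 2. The full Newton steps.} Let $\psi^*$ be the solution, and write $\chi=\chi(0)$, $r=r_k$ and $v=\psi^k-\psi^*$. Then $r\to0$ and $\|v\|\le\chi r$. With $J=\D F^\tau(\psi^k)$, the residual of the corresponding point in line~3 is at most
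\begin{equation}\label{eq:trial}
L\,\|v-J^{-1}F(\psi^k)\|\le L\,\|J^{-1}\|\,\|Jv-F(\psi^k)\|.
\end{equation}
It suffices to show that, for one of the two values of $\tau$, this is $o(r)$ in case (iii) and $O(r^2)$ in case (iv). For a bounded nondecreasing function $\omega\ge0$ tending to $0$ at $0$, put
\[ \bar\omega(r)=\E\bigl[(\chi+\|\xi\|)\,\omega(r(\chi+\|\xi\|))\bigr]. \]
By dominated convergence, $\bar\omega(r)\to0$ as $r\to0$. If $\omega(s)=O(s)$, then $\bar\omega(r)=O(r)$.

\smallskip\noindent\textbf{Step 3. Regular targets.} Take $\tau=r$ and $M=\D F(\psi^*)$. We can write $F(\psi^*+u)=Mu+\mathcal E(u)$, where $\|\mathcal E(u)\|\le\omega(\|u\|)\|u\|$ on $\R^n$ for some $\omega$ as above. By \eqref{eq:deriv}, the $j$-th column of $J-M$ is $r^{-1}\E[\sign(\xi_j)\mathcal E(v+r\xi)]$. Hence $\|J-M\|\le\bar\omega(r)$, so $J^{-1}$ stays bounded, and
\[ \|Jv-F(\psi^k)\|\le\bigl(\bar\omega(r)+\omega(\chi r)\bigr)\chi r=o(r). \]
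Under \eqref{eq:second} we may take $\omega(s)=O(s)$, and this bound is $O(r^2)$. With Proposition~\ref{prop:ae}, this proves (iv) and the first case of (iii).

\smallskip\noindent\textbf{Step 4. Arbitrary targets under (Conn) and (Lim).} Take $\tau=r^2$ and $V=v+r^2\xi$, so that $J=\E\,\D F(\psi^*+V)$. In a neighborhood of $\psi^*$ all cells have mass at least $\delta$. There, \eqref{eq:cut} with $q=0$ gives $\sca{\1_S}{\D F\,\1_S}\ge ca$ almost everywhere, for every nonempty $S$. Elsewhere this quantity is nonnegative.

The probability that $\psi^*+V$ lies in this neighborhood tends to $1$. So for large $k$, the matrix $J$ has nonnegative weights, norm at most $L$, and satisfies $\sca{\1_S}{J\1_S}\ge ca/2$ for every nonempty $S$. By Lemma~\ref{lem:cut}, these conditions define a compact set of invertible matrices. Hence $J^{-1}$ stays bounded.

Finally, $\E\|V-v\|=nr^2$, and $\|V\|\le r(\chi+\|\xi\|)$ when $r\le1$. By \eqref{eq:ss} and Proposition~\ref{prop:reg}(a),
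\begin{align*}
\|Jv-F(\psi^k)\|&\le\E\|\D F(\psi^*+V)V-F(\psi^*+V)\|+2Lnr^2\\
&\le r\,\bar\omega_F(r)+2Lnr^2=o(r).
\end{align*}
So \eqref{eq:trial} is $o(r)$, which completes the proof.
\end{proof}

\begin{remark}[The setting of~\cite{GMT}]
Assume that $\rho$ is continuous on $X$, that $U=\inter(X)\cap\{\rho>0\}$ is connected, and that $\mathcal H^{d-1}(\Gamma_{ij}(\psi)\cap\partial X)=0$ for all $\psi$ and $i\neq j$. Almost every line of a given direction then misses $\Gamma_{ij}(\psi)\cap\partial X$, so (Lim) holds. By \eqref{eq:box} and \eqref{Twist}, the equation $G_1(x,v)=G_0(x,\alpha)$ defines a $\Class^1$ function $v(x)$ near $X$ with nonvanishing gradient. The coarea formula for this function shows that $\partial X$ is Lebesgue-negligible, so (Conn) holds. Parts (i)--(iii) therefore apply to every instance covered by~\cite{GMT}.
\end{remark}

\begin{remark}[Explicit rate]
Under (Conn), the bound \eqref{eq:chi} gives
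\[ \ell_0=O\Bigl(N\log\frac Aa+\log\Bigl(N+L+\frac1{ac}+\frac{\gamma-\beta}\delta\Bigr)\Bigr). \]
The linear rate thus depends on the connectivity of the source only through $\log(1/c)$. When (Conn) fails and $\nu$ is not regular, we prove only (i), which is weaker than linear convergence.
\end{remark}

\begin{remark}[Cost of a step]
The smoothed maps do not require $n$-dimensional integration. They involve the quantities $\E H_i(\Psi)$, where $\Psi_0=\alpha$ and each other $\Psi_j$ is an explicit monotone function of $\xi_j$. By independence,
\[ \E H_i(\Psi)=\int_X\E\prod_{j\ne i}\pi_j\bigl(x,G_i(x,\Psi_i)\bigr)\,d\mu(x),\qquad\pi_j(x,u)=\mathbb P(G_j(x,\Psi_j)\le u). \]
This is an integral in $d+1$ variables, and by \eqref{eq:deriv} so are the derivatives. A step is nevertheless more expensive than in~\cite{GMT}, and its matrix is in general dense. As in that paper, we assume that integrals and linear systems are computed exactly. We have not tried to optimize the constants.
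\end{remark}

\subsection{Comparison with the damped Newton algorithm}\label{sec:lower}
An iteration of the algorithm of~\cite{GMT} keeps $\psi_0$ fixed and replaces $\psi^k$ by $\psi^k+v$, where
\[ \D H(\psi^k)v=-\tau(H(\psi^k)-\nu). \]
The factor $\tau\in\,]0,1]$ is found by backtracking. We only use that all cells keep a positive mass and that $\|H-\nu\|_2$ decreases.

\begin{proposition}\label{prop:lower}
There are a fixed disc $X\subset\R^2$, a fixed smooth generating function with $N=3$, and $c>0$ with the following property. For every small $\eps>0$, there are $\rho$, $\nu$ and $\psi^0$ satisfying the assumptions of~\cite{GMT} for which the damped Newton algorithm needs at least $c\,\eps^{-1/2}$ iterations to reach $\|H-\nu\|_2\le\eps$. On these instances, Algorithm~\ref{alg:main} reaches this accuracy in $O(\log^2(1/\eps))$ Newton steps.
\end{proposition}
\begin{proof}
\textbf{Step 1. The instance.} Let $X$ and $\Omega$ be the closed and open discs of radii $7$ and $8$ centered at the origin. Take $y_0=(-1,0)$, $y_1=(0,1)$ and $y_2=(0,-1)$. With $\Theta(v)=v+e^v-1$, set
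\[ G_i(x,v)=\sca x{y_i}-v\quad(i=0,1),\qquad G_2(x,v)=\sca x{y_2}-\Theta(v). \]
Then \eqref{eq:box} holds with $\alpha=0$ and $\gamma=-\beta=20$. The sets $\Gamma_{ij}$ lie on lines of three different directions, so both genericity conditions hold.

Let $\rho^1$ be the uniform density on $X$. Let $\rho^0$ be the sum of two smooth radial bumps of mass $\frac12$, positive exactly on the open unit discs $B_\pm$ centered at $(\pm5,0)$. For small $\sigma>0$, put $\rho=(1-\sigma)\rho^0+\sigma\rho^1$, and write accordingly $H=(1-\sigma)H^0+\sigma H^1$. This density is continuous and positive on $X$. Let $u(\psi)=(\psi_1,\Theta(\psi_2))$ and $\Delta=u_1-u_2$. We choose $\nu=H(0)$, and $\psi^0$ such that $u(\psi^0)=(1,1)$. The constants below do not depend on $\sigma$ or $k$.

\smallskip\noindent\textbf{Step 2. The iterates stay near the curve $\Delta=0$.} The cell $\Lag_0$ is $\{\varphi\le0\}$, where $\varphi(x)=x_1+\max(x_2-u_1,-x_2-u_2)$. The other two cells are separated by the line $2x_2=\Delta$. Let $m(\Delta)$ be the integral of $\rho^0$ over $B_+\cap\{2x_2\ge\Delta\}$. This function is smooth and nonincreasing, with $m(0)=\frac14$ and $m'(0)<0$. When $u\in[-2,2]^2$, the cell $\Lag_0$ contains $B_-$ and misses $B_+$, so that
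\begin{equation}\label{eq:H0}
H^0=\bigl(\tfrac12,\ m(\Delta),\ \tfrac12-m(\Delta)\bigr).
\end{equation}
The initial residual is therefore $O(\sigma)$. Since the residual decreases, $H^0(\psi^k)=(\frac12,\frac14,\frac14)+O(\sigma)$ for all $k$.

For every $\psi$ we have $\sup_{B_-}\varphi<\inf_{B_+}\varphi$, so $\Lag_0$ contains $B_-$ or misses $B_+$. The symmetric difference of $\Lag_0(\psi^k)$ and $B_-$ thus has mass $O(\sigma)$ for $\rho^0$. It follows that $m(\Delta(\psi^k))=\frac14+O(\sigma)$, and hence that $\Delta(\psi^k)=O(\sigma)$ for all $k$.

\smallskip\noindent\textbf{Step 3. The steps are short.} Suppose that $u(\psi^k)\in[\frac12,\frac32]^2$, and let $v=\psi^{k+1}-\psi^k$. All iterates lie in $Q$, so $v$ is bounded. The Newton equation gives $\D H^0(\psi^k)v=O(\sigma)$. By \eqref{eq:H0},
\[ v_1-\Theta'(\psi_2^k)v_2=O(\sigma). \]
Step 2 gives $v_1-\Theta(\psi_2^k+v_2)+\Theta(\psi_2^k)=O(\sigma)$. Since $\Theta''\ge e^{-20}$ on $[-20,20]$, subtracting yields $v_2^2=O(\sigma)$. Hence $\|v\|=O(\sqrt\sigma)$.

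So $u(\psi^k)$ remains in $[\frac12,\frac32]^2$ during at least $c_1\sigma^{-1/2}$ iterations. In this square, $H_0(\psi)-\nu_0=\sigma(H_0^1(\psi)-H_0^1(0))\ge c_2\sigma$ with $c_2>0$. Taking $\sigma=2\eps/c_2$ proves the lower bound. The densities are uniformly bounded, so $L$ does not depend on $\eps$, and Theorem~\ref{th:main}(i) gives the last claim.
\end{proof}

\section{Application to the Near Field Parallel Reflector problem}\label{sec:app}
A vertical beam of intensity $\rho$ leaves a planar set $X$, and a mirror must send the amount $\nu_i$ of light to each point $y_i$ of the same plane. If the mirror is sought as an upper envelope of paraboloids with foci $y_i$, the problem becomes (GJE) for
\[ G(x,y,v)=\frac1{2v}-\frac v2\|x-y\|_2^2, \]
see~\cite{AG,GMT}. Following~\cite{GMT}, we take $I=\,]0,\bar v[$ with $\bar v\sup_{\Omega\times Y}\|x-y\|_2\le1$.

This function is smooth, and \eqref{Mono} and \eqref{UC} are clear. The vector $p=\nabla_xG=v(y-x)$ satisfies $\|p\|_2<1$, and $G=(1-\|p\|_2^2)/(2v)$. So $(G,p)$ determines $v$ and then $y$, which is \eqref{Twist}. Theorem~\ref{th:main} now gives the following.

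\begin{corollary}
Let $Y$ be any finite subset of the plane, and let $\rho$ be any bounded intensity with compact support. Algorithm~\ref{alg:main} solves the reflector problem to accuracy $\eps$ within the number of Newton steps given in Theorem~\ref{th:main}\textup{(i)}. If $\rho\in BV(\R^2)$, it converges quadratically for almost every $\nu$. If in addition \textup{(Conn)} holds, it converges superlinearly for every $\nu$.
\end{corollary}

For example, the last statement applies to a uniformly lit disc and a regular grid of pixels with arbitrary positive intensities. Both the disc and the grid are excluded by the corresponding theorem of~\cite{GMT}.

\end{document}
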